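\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cc}{\mathfrak c}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\textbf{Which quantum Fisher information matrices come from R\'enyi relative entropies?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Petz's theorem, the quantum Fisher information matrices that obey data processing are indexed by the symmetric probability measures on $[0,1]$. I determine which of them are Hessians of a quantum R\'enyi relative entropy, meaning any additive extension of the classical one that obeys data processing. Starting from Roy's recent classification of these extensions, I show that, at every order $\alpha>0$, the measures that occur are exactly the limits of mixtures of certain spectral measures of truncated Hilbert transforms. This makes additivity a strong constraint. For $\alpha\neq1$, the Morozova--\v Cencov function continues analytically, off one slit, to a strip twice as wide as data processing requires, and this width is optimal. Among the extreme points of Petz's family, only the symmetric and right logarithmic derivative matrices occur at any order. I also prove a uniqueness theorem: unless it diverges like a power of the smallest eigenvalue of the state, such an information matrix is a mixture of $\alpha$-$z$ information matrices with $\alpha\leq1$. These mixtures are therefore the only ones that can be written, for thermal states, as a time average of a correlation function.
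\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

\v Cencov's theorem says that data processing determines the classical Fisher information up to a constant \cite{Cen82}. For quantum states, the same requirement leaves an infinite-dimensional family, classified by Morozova, \v Cencov, and Petz \cite{MC91,Pet96}. Each member of the family is the Hessian of some divergence that obeys data processing \cite{LR99}. That divergence is generally not additive on tensor products.

The information matrices in common use do come from additive divergences. The Umegaki relative entropy gives the Kubo--Mori matrix, the logarithm of the fidelity gives the symmetric logarithmic derivative (SLD) matrix, and the Belavkin--Staszewski relative entropy gives the real part of the right logarithmic derivative (RLD) matrix. Building on \cite{Has93,TF17,MH18,CDL18}, Wilde \cite{Wil25} computed the information matrices of the log-Euclidean, geometric, and $\alpha$-$z$ R\'enyi relative entropies. He found that the first two families each collapse to a single matrix. For $\alpha<1$, he also expressed the $\alpha$-$z$ information matrix of a thermal state as a time-averaged correlation function, which a quantum computer can estimate, and he asked whether there is a similar expression for $\alpha>1$.

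These findings suggest the inverse problem. Which members of Petz's family come from a R\'enyi relative entropy at all, and what singles out the $\alpha$-$z$ matrices among them? Earlier uniqueness theorems select the Kubo--Mori and Wigner--Yanase--Dyson metrics by duality properties \cite{GS01,GI04}, and the Umegaki relative entropy by asymptotic continuity \cite{Mat10}. To my knowledge, the only constraints known to follow from additivity are the upper and lower bounds supplied by the maximal and minimal extensions (see \cite{Rub26}).

Roy \cite{Roy26} recently proved that a complex interpolation construction on two circles generates all quantum R\'enyi relative entropies; he reports overlapping work of Zeng. I use his theorem as an input. The two-circle divergences and their completeness are not claimed here. The subject of this paper is their Hessians and the limits of those Hessians.

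\subsection{Summary of results}

Petz's family is indexed by symmetric probability measures $\mu$ on $[0,1]$, or equivalently by the functions $\kappa_\mu(w)$ in \eqref{eq:kappa}. The results are as follows.
\begin{itemize}
\item Every quantum R\'enyi relative entropy has an information matrix, with no smoothness assumption. At each order $\alpha\in(0,\infty)$, the measures that occur are exactly the limits of mixtures of the spectral measures in Definition~\ref{def:spectral} (Theorem~\ref{thm:main}). The proof rests on a closed formula that contains the $\alpha$-$z$ and RLD formulas as special cases (Theorem~\ref{thm:hessian}).

\item Data processing makes $\kappa_\mu$ holomorphic for $|\Im w|<\pi/2$. For $\alpha\ne1$, additivity extends this to $|\Im w|<\pi$, apart from a slit on the imaginary axis that disappears when $\alpha\ge2$ (Theorem~\ref{thm:strip}). No wider strip is possible (Theorem~\ref{thm:converse}). For $\alpha=1$, the measure has a locally bounded density on $(0,1)$ (Theorem~\ref{thm:one}).

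\item Of the continuum of extreme points of Petz's family, only the SLD and RLD matrices come from a R\'enyi relative entropy. Moreover, lying between the Kubo--Mori and RLD matrices does not suffice for coming from a relative entropy (Corollary~\ref{cor:extreme}).

\item An information matrix that comes from a R\'enyi relative entropy either diverges like a power at the boundary of the state space or is a mixture of $\alpha$-$z$ matrices with $\alpha\le1$ (Theorem~\ref{thm:az}). At order one, the second alternative leaves only the Kubo--Mori matrix.

\item These mixtures are exactly the cases in which a thermal-state formula of Wilde's form holds (Corollary~\ref{cor:thermal}). In particular, there is no formula of that form at any order $\alpha>1$.
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes notation and states the results used from the literature. Section~\ref{sec:hessian} computes the Hessians of the two-circle divergences, and Section~\ref{sec:spectral} proves the characterization. Section~\ref{sec:strip} treats analytic continuation. Section~\ref{sec:az} proves the uniqueness theorem, which Section~\ref{sec:thermal} applies to thermal states. Section~\ref{sec:conclusion} lists open questions.

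\section{Preliminaries}\label{sec:prelim}

All states are positive definite and finite dimensional. Inner products are antilinear in the first argument. Formulas with a removable singularity at $w=0$ are understood by continuity.

\subsection{Quantum generalizations of Fisher information}

Let $\mu$ be a probability measure on $[0,1]$ that is invariant under $s\mapsto1-s$. Define
\begin{equation}\label{eq:kappa}
\zeta_\mu(x,y)\coloneqq\int\frac{d\mu(s)}{sx+(1-s)y},\qquad \kappa_\mu(w)\coloneqq\zeta_\mu(e^w,e^{-w}).
\end{equation}
Thus $\zeta_\mu(x,y)=\kappa_\mu(w)/\sqrt{xy}$ when $w=\frac12\ln(x/y)$. For a twice differentiable family with spectral decomposition $\rho(\theta)=\sum_k\lambda_k\Pi_k$, put
\begin{equation}
[I_\mu(\theta)]_{i,j}\coloneqq\sum_{k,\ell}\zeta_\mu(\lambda_k,\lambda_\ell)\Tr[\Pi_k(\partial_i\rho)\Pi_\ell(\partial_j\rho)].
\end{equation}
By Petz's theorem \cite{Pet96} and L\"owner's integral representation, these are all the information matrices that obey data processing and extend the classical one. The SLD, Kubo--Mori, and RLD matrices correspond to $\delta_{1/2}$, Lebesgue measure, and $\frac12(\delta_0+\delta_1)$, respectively.

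The function $\kappa_\mu$ is essentially the Cauchy transform of $\mu$:
\begin{equation}\label{eq:cauchy}
2\sinh(w)\,\kappa_\mu(w)=\int\frac{d\mu(s)}{s-\lambda},\qquad\lambda=\frac1{1-e^{2w}}.
\end{equation}
So $\kappa_\mu$ determines $\mu$, and pointwise convergence of $\kappa_\mu$ on $\mathbb R$ is equivalent to weak convergence of $\mu$. This topology is compact and metrizable.

In this notation, the $\alpha$-$z$ information matrix $I_{\alpha,z}$ of \cite[Theorem~10]{Wil25} corresponds to
\begin{equation}\label{eq:az}
\kappa_{\alpha,z}(w)=\frac z{\alpha(1-\alpha)}\,\frac{\sinh(\alpha w/z)\sinh((1-\alpha)w/z)}{\sinh(w)\sinh(w/z)}.
\end{equation}
At $z=\infty$ or $\alpha=1$, it is defined as the limit $w/\sinh w$, which gives the Kubo--Mori matrix.

\subsection{Functions on the circle}

The unit circle $\T$ carries normalized arc length, and $|F|$ is the length of $F\subseteq\T$. Let $H^p$ be the Hardy spaces. Let $P_+$, $P_0$, and $P_-$ be the projections of $L^2(\T)$ onto the positive, zero, and negative frequencies. A function on $\T$ is identified with its Poisson integral in the disk. I use two classical results on the conjugate function $\tilde u$ (see \cite[Chapters~III and~IV]{Gar07}).
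\begin{itemize}
\item \emph{Helson--Szeg\H o.} If $u$ is real and $\|u\|_\infty\le b<\pi/2$, then $P_\pm$ are bounded on the weighted space $L^2(e^{\tilde u})$, with a bound depending only on $b$.
\item \emph{Kolmogorov.} There is an absolute constant $C$ with $|\{|\tilde u|>\lambda\}|\le C\|u\|_1/\lambda$.
\end{itemize}

For $F\subseteq\T$, let $\tau_F$ be the conjugate function of $1_F$, so that $h_F\coloneqq1_F+i\tau_F$ is analytic and $h_F(0)=|F|$. For real $w$,
\begin{equation}\label{eq:split}
2\sinh(w)\,1_Fe^{iw\tau_F}=e^{wh_F}-e^{-w\overline{h_F}}.
\end{equation}
Taking means gives the identity of Stein and Weiss \cite{SW59}, in the form
\begin{equation}\label{eq:sw}
\int_Fe^{iw\tau_F}=\frac{\sinh(|F|w)}{\sinh w}.
\end{equation}
Hence, if $0<|F|<1$, the distribution of $\tau_F$ on $F$ has density
\begin{equation}\label{eq:density}
n_F(t)=\frac{\sin(\pi|F|)}{2(\cosh(\pi t)+\cos(\pi|F|))}.
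\end{equation}
In particular, \eqref{eq:sw} holds for $|\Im w|<\pi$.

\subsection{Quantum R\'enyi relative entropies}

\begin{defn}
For $\alpha\in(0,\infty)$, let $\mathcal D_\alpha$ be the set of real functions $D$ on pairs of states, in all finite dimensions, that are additive on tensor products, obey data processing under quantum channels, and equal the classical R\'enyi relative entropy of order $\alpha$ on commuting pairs. Order one means the relative entropy. The information matrix of $D$ is
\begin{equation}
[I_D(\theta)]_{i,j}\coloneqq\frac1\alpha\left.\frac{\partial^2}{\partial\varepsilon_i\partial\varepsilon_j}D(\rho(\theta)\|\rho(\theta+\varepsilon))\right|_{\varepsilon=0}.
\end{equation}
\end{defn}

A \emph{configuration} $\cc$ consists of finite unions of arcs $E_j\subseteq F_j\subseteq\T$, for $j=1,2$, and a choice of type. Write $p_j=|F_j|$, $q_j=|E_j|$, $p=p_1+p_2$, and $q=q_1+q_2$.
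\begin{itemize}
\item The \emph{lower} type requires $0<q<p$, and then $r\coloneqq p$.
\item The \emph{upper} type requires $q>0$ and $p<2$, and then $r\coloneqq p-2$.
\end{itemize}
The order of the configuration is
\begin{equation}
\alpha(\cc)\coloneqq1-q/r.
\end{equation}
It is below one for the lower type and above one for the upper type.

Given states $\rho$ and $\sigma$, let $W_j$ equal $\sigma$ on $E_j$, $\rho$ on $F_j\setminus E_j$, and $I$ off $F_j$. By \cite{WM57}, $W_j=G_jG_j^*$ with $G_j$ and $G_j^{-1}$ bounded and analytic, and $M_j\coloneqq G_j(0)G_j(0)^*$ is uniquely determined. Factoring in the other order amounts to reflecting the circle. The two-circle R\'enyi relative entropy is
\begin{equation}\label{eq:Dc}
D_\cc(\rho\|\sigma)\coloneqq\frac{\ln Q_\cc}{\alpha(\cc)-1},\qquad
Q_\cc\coloneqq\begin{cases}\Tr[(M_1M_2)^{1/r}]&\text{(lower)},\\[2pt]
\Tr[(M_1^{-1}\rho M_2^{-1}\rho)^{1/|r|}]&\text{(upper)}.\end{cases}
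\end{equation}
I need only the following consequence of Roy's classification, written in the present notation.

\begin{fact}[{\cite[Theorems~A and~B]{Roy26}}]\label{fact:roy}
Each $D_\cc$ belongs to $\mathcal D_{\alpha(\cc)}$. For all $\alpha,\eta>0$, each $D\in\mathcal D_\alpha$ lies in the pointwise closure of the convex hull of $\{D_\cc:|\alpha(\cc)-\alpha|<\eta\}$. For $\alpha=1$, configurations of lower type suffice.
\end{fact}

\section{Information matrices from two-circle R\'enyi relative entropies}\label{sec:hessian}

This section computes the Hessian of $D_\cc$, with the uniform control needed to take limits. For $w\in\mathbb R$, put
\begin{equation}\label{eq:fmS}
f_j\coloneqq1_{E_j}e^{iw\tau_{F_j}},\qquad m_j\coloneqq\int f_j,\qquad S_j\coloneqq e^{-w}\|P_+f_j\|_2^2+e^w\|P_-f_j\|_2^2,
\end{equation}
and define the even function
\begin{equation}\label{eq:k}
k_\cc(w)\coloneqq S_1+S_2-\frac{(|m_1|^2+|m_2|^2)\sinh((1-r)w)+2\Re(\overline{m_1}m_2)\sinh w}{\sinh(rw)}.
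\end{equation}
In this section, matrices are written in an eigenbasis of $\rho$. Inside a sum over $k,\ell$, I abbreviate $x=\lambda_k$, $y=\lambda_\ell$, and $w=\frac12\ln(x/y)$.

\begin{thm}\label{thm:hessian}
Fix a state $\rho$ and $\alpha_0<\infty$. The functions $X\mapsto D_\cc(\rho\|\rho+X)$ with $\alpha(\cc)\le\alpha_0$ extend holomorphically, with a common bound, to a common ball about zero in the traceless complex matrices. For traceless Hermitian $X$,
\begin{equation}\label{eq:expansion}
D_\cc(\rho\|\rho+X)=\frac1{2q}\sum_{k,\ell}\frac{k_\cc(w)}{\sqrt{xy}}|X_{k\ell}|^2+O(\|X\|^3).
\end{equation}
\end{thm}

\begin{proof}
Put $Y=\rho^{-1/2}X\rho^{-1/2}$ and $K_j=\rho^{-h_{F_j}/2}G_j$. Then
\begin{equation}
K_jK_j^*=I+A_j,\qquad A_j\coloneqq1_{E_j}\,\rho^{-i\tau_{F_j}/2}\,Y\rho^{i\tau_{F_j}/2}.
\end{equation}
Let $v$ be a vector and $g$ a vector-valued function with only negative frequencies. The function $K_j^*(v+g)$ has mean $K_j(0)^*v$, and it is constant for one choice of $g$. Hence $\|K_j(0)^*v\|^2=\min_g\int(v+g)^*(I+A_j)(v+g)$. Carrying out the minimization gives
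\begin{equation}\label{eq:schur}
\rho^{-p_j/2}M_j\rho^{-p_j/2}=I+\int A_j-\int A_j(I+P_-A_jP_-)^{-1}P_-A_j,
\end{equation}
where the operators act on columns. The right side is holomorphic for $\|Y\|<1$. On $\|Y\|\le1/2$, it equals $I+O(q_j\|X\|)$ uniformly in $\cc$.

Let $t=|r|$. Put $N_j=M_j$ for the lower type and $N_j=\rho^{1/2}M_j^{-1}\rho^{1/2}$ for the upper type. In both cases,
\begin{equation}
Q_\cc=\Tr[(N_1N_2)^{1/t}],\qquad N_1N_2=\rho^t+O(q\|X\|).
\end{equation}
The matrix logarithm is holomorphic and Lipschitz near the compact set $\{\rho^t:0\le t\le2\}$. Since $q/t=|1-\alpha(\cc)|$, it follows that
\begin{equation}
t^{-1}\ln(N_1N_2)=\ln\rho+O(|1-\alpha(\cc)|\,\|X\|).
\end{equation}
Thus $\ln Q_\cc=O(|1-\alpha(\cc)|\,\|X\|)$ on a ball that depends only on $\rho$ and $\alpha_0$. This proves the first claim.

To second order, \eqref{eq:schur} equals $I+L_j-\Sigma_j$, where $L_j=\int A_j$ and $\Sigma_j=\int A_jP_-A_j$. We have $(A_j)_{\ell k}=Y_{\ell k}f_j$, and exchanging $k$ and $\ell$ conjugates $f_j$. Therefore $(L_j)_{\ell k}=m_jY_{\ell k}$, $\Tr[\rho L_j]=q_j\Tr X=0$, and
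\begin{equation}
\Tr[\rho\Sigma_j]=\frac12\sum_{k,\ell}\frac{S_j}{\sqrt{xy}}|X_{k\ell}|^2,\qquad
\Tr[\rho L_j^2]=\sum_{k,\ell}\frac{|m_j|^2\cosh w}{\sqrt{xy}}|X_{k\ell}|^2.
\end{equation}
Now apply Lemma~\ref{lem:trace} below. For the lower type, $t_j=p_j$ and, to second order, $C_j=L_j-\Sigma_j$. For the upper type, $t_j=1-p_j$ and $C_j=-L_j+\Sigma_j+L_j^2$, and we use
\[
2\cosh(w)\sinh(tw)+\sinh((1-t)w)=\sinh((1+t)w).
\]
In both cases,
\begin{equation}
Q_\cc=1-\frac1{2r}\sum_{k,\ell}\frac{k_\cc(w)}{\sqrt{xy}}|X_{k\ell}|^2+O(\|X\|^3).
\end{equation}
Taking the logarithm and dividing by $\alpha(\cc)-1=-q/r$ gives \eqref{eq:expansion}.
\end{proof}

\begin{lem}\label{lem:trace}
Let $t_1,t_2\ge0$ and $t=t_1+t_2>0$. Let $N_j=\rho^{t_j/2}(I+C_j)\rho^{t_j/2}$ with $C_j$ Hermitian, and write $b_j=(C_j)_{k\ell}$. Up to terms of third order,
\begin{multline}
\Tr[(N_1N_2)^{1/t}]=1+\frac1t\Tr[\rho(C_1+C_2)]\\
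+\frac1{2t}\sum_{k,\ell}\sqrt{xy}\,\frac{(|b_1|^2+|b_2|^2)\sinh((1-t)w)+2\Re(\overline{b_1}b_2)\sinh w}{\sinh(tw)}.
\end{multline}
\end{lem}

\begin{proof}
The product $N_1N_2$ is similar to $\rho^{t/2}(I+C_1)\rho^{t/2}(I+C_2)=\rho^t+Z+Z'$, where $Z_{k\ell}=(xy)^{t/2}(b_1+e^{tw}b_2)$ and $Z'=\rho^{t/2}C_1\rho^{t/2}C_2$. The first-order term is $t^{-1}\Tr[\rho^{1-t}Z]$. By the divided-difference formula, the second-order term is
\begin{equation}
\frac1t\Tr[\rho^{1-t}Z']+\frac1{2t}\sum_{k,\ell}\frac{x^{1-t}-y^{1-t}}{x^t-y^t}Z_{k\ell}Z_{\ell k}.
\end{equation}
After symmetrizing the first trace in $k$ and $\ell$, this becomes
\[
\frac1{2t}\sum_{k,\ell}\sqrt{xy}\Big[e^{(1-t)w}b_1\overline{b_2}+e^{-(1-t)w}\overline{b_1}b_2+\frac{\sinh((1-t)w)}{\sinh(tw)}(b_1+e^{tw}b_2)(\overline{b_1}+e^{-tw}\overline{b_2})\Big].
\]
The claim follows from $e^{\pm(1-t)w}\sinh(tw)+e^{\mp tw}\sinh((1-t)w)=\sinh w$.
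\end{proof}

\section{Information matrices from general R\'enyi relative entropies}\label{sec:spectral}

The next step is to identify the measure that belongs to \eqref{eq:k}. Regard $E=E_1\sqcup E_2$ and $F=F_1\sqcup F_2$ as subsets of two disjoint circles, each of length one. Let $\mathsf P$ be the orthogonal projection of $L^2(\T\sqcup\T)$ onto
\begin{equation}
\{(g_1,g_2)\in H^2\oplus H^2:g_2(0)=ig_1(0)\}.
\end{equation}
On functions with mean zero on each circle, $\mathsf Pg=\frac12(g+i\tilde g)$. So $\mathsf P$ is the Hilbert transform, up to an affine change and a coupling of the two means.

\begin{defn}\label{def:spectral}
For a configuration $\cc$, define a subspace $\mathcal W$ and a vector $\varphi\in\mathcal W$ by
\begin{align}
\mathcal W&\coloneqq\{u:u=0\text{ off }F,\ \textstyle\int u=0\},&\varphi&\coloneqq1_E-(q/r)1_F&&\text{(lower)},\\
\mathcal W&\coloneqq\{u:u\text{ is constant off }F\},&\varphi&\coloneqq1_E+(q/r)1_{F^c}&&\text{(upper)}.
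\end{align}
In both cases, $\int\varphi=0$ and $\|\varphi\|_2^2=\alpha(\cc)q$. Let $\mu_\cc$ be the spectral measure, in the unit vector $\varphi/\|\varphi\|_2$, of the compression of $\mathsf P$ to $\mathcal W$. Put
\begin{equation}
\mathcal M_\alpha\coloneqq\bigcap_{\eta>0}\overline{\operatorname{conv}}\,\{\mu_\cc:|\alpha(\cc)-\alpha|<\eta\}.
\end{equation}
\end{defn}

\begin{thm}\label{thm:main}
Let $\alpha\in(0,\infty)$. For every $D\in\mathcal D_\alpha$ and every state $\rho$, the function $\sigma\mapsto D(\rho\|\sigma)$ is real analytic near $\rho$. Moreover,
\begin{equation}
\{I_D:D\in\mathcal D_\alpha\}=\{I_\mu:\mu\in\mathcal M_\alpha\}.
\end{equation}
\end{thm}

The proof uses two lemmas. The first solves a singular integral equation by the classical factorization method; compare \cite{KP59}. On one circle, put $\mathsf T=P_++\frac12P_0$ and $B=e^w\mathsf T+e^{-w}(I-\mathsf T)$. Let $B_j$ be the compression of $B$ to $L^2(F_j)$, and write
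\[
\Gamma_j(\phi)\coloneqq\langle\phi,B_j^{-1}\phi\rangle,\qquad c_j\coloneqq\cosh(p_jw).
\]

\begin{lem}\label{lem:resolvent}
For $\phi\in L^2(F_j)$ and $f=\phi e^{iw\tau_{F_j}}$, we have $\langle1_{F_j},B_j^{-1}\phi\rangle=c_j^{-1}\int f$ and
\begin{equation}\label{eq:Gamma}
\Gamma_j(\phi)=e^{-w}\|P_+f\|_2^2+e^w\|P_-f\|_2^2+\frac{\cosh((1-p_j)w)}{c_j}\Big|\int f\Big|^2.
\end{equation}
\end{lem}

\begin{proof}
Let $u=B_j^{-1}\phi$, $U=\mathsf Tu$, $V=u-U$, and $h=h_{F_j}$. Then $e^wU+e^{-w}V=\phi$ on $F_j$ and $U+V=0$ off $F_j$. Together these say that $e^{wh}U+e^{-w\overline h}V=f$ on $\T$. The first term is analytic and the second is antianalytic, so
\begin{equation}
e^{wh}U=P_+f+\tfrac12e^{p_jw}\!\int u,\qquad e^{-w\overline h}V=P_-f+\tfrac12e^{-p_jw}\!\int u.
\end{equation}
Adding the means gives $c_j\int u=\int f$. Substituting into $\langle\phi,u\rangle=e^{-w}\langle f,e^{wh}U\rangle+e^w\langle f,e^{-w\overline h}V\rangle$ gives \eqref{eq:Gamma}.
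\end{proof}

By \eqref{eq:sw}, $\Gamma_j(1_{F_j})=\tanh(p_jw)/\sinh w\eqqcolon\gamma_j$. Equation \eqref{eq:Gamma} then shows that
\begin{equation}\label{eq:pure}
E_j=F_j\quad\Longrightarrow\quad m_j=\frac{\sinh(q_jw)}{\sinh w},\quad S_j=\frac{\sinh(q_jw)\sinh((1-q_j)w)}{\sinh^2w}.
\end{equation}
Also, because $\cosh((1-p_j)w)\sinh(rw)+c_j\sinh((1-r)w)=\sinh(w)\cosh((r-p_j)w)$, we can rewrite \eqref{eq:k} as
\begin{equation}\label{eq:k2}
k_\cc(w)=\sum_j\Gamma_j(1_{E_j})-\frac{\sinh w}{\sinh(rw)}\Big[\sum_j\frac{\cosh((r-p_j)w)}{c_j}|m_j|^2+2\Re(\overline{m_1}m_2)\Big].
\end{equation}

\begin{lem}\label{lem:spectral}
The measure $\mu_\cc$ is symmetric, and $\kappa_\cc\coloneqq\kappa_{\mu_\cc}=k_\cc/(\alpha(\cc)q)$. For the lower type,
\begin{equation}\label{eq:min}
k_\cc(w)=\min_{\xi\in\mathbb C}\sum_j\Gamma_j(1_{E_j}-\xi1_{F_j}).
\end{equation}
\end{lem}

\begin{proof}
Let $w\ne0$ and $\mathsf B=e^w\mathsf P+e^{-w}(I-\mathsf P)$. By the spectral theorem,
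\begin{equation}\label{eq:sup}
\alpha(\cc)q\,\kappa_\cc(w)=\sup_{u\in\mathcal W}\{2\Re\langle\varphi,u\rangle-\langle u,\mathsf Bu\rangle\}.
\end{equation}
If $u=(u_1,u_2)$ has means $n_1,n_2$, then the definition of $\mathsf P$ gives
\begin{equation}\label{eq:form}
\langle u,\mathsf Bu\rangle=\sum_j\langle u_j,Bu_j\rangle+2\sinh(w)\Im(\overline{n_1}n_2).
\end{equation}
Put $\beta_j=m_j/c_j=\langle1_{F_j},B_j^{-1}1_{E_j}\rangle$.

For the lower type, $n_2=-n_1$, so the last term of \eqref{eq:form} vanishes. A Lagrange multiplier for the constraint $\int u=0$ turns \eqref{eq:sup} into the minimum in \eqref{eq:min}, which equals
\[
\sum_j\Gamma_j(1_{E_j})-\frac{|\beta_1+\beta_2|^2}{\gamma_1+\gamma_2}.
\]
Since $\gamma_1+\gamma_2=\sinh(rw)/(c_1c_2\sinh w)$, this is \eqref{eq:k2}.

For the upper type, write $u=u'+\xi$, where $u'$ is supported on $F$ and $\xi$ is a constant. Let $n_j$ now denote the means of $u'$. Then $\langle\varphi,u\rangle=\langle1_E,u'\rangle$, and
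\[
\langle u,\mathsf Bu\rangle=\langle u',\mathsf Bu'\rangle+2\Re\big[\overline\xi\big((n_1+n_2)\cosh w+i(n_1-n_2)\sinh w\big)\big]+2|\xi|^2\cosh w.
\]
Minimizing over $\xi$ cancels the last term of \eqref{eq:form} and leaves $\sum_j\langle u_j',B_ju_j'\rangle-n^*Jn$, where
\[
n^*Jn=\frac{\cosh w}2|n_1+n_2|^2+\frac{\sinh^2w}{2\cosh w}|n_1-n_2|^2.
\]
By the Woodbury identity, \eqref{eq:sup} equals $\sum_j\Gamma_j(1_{E_j})+\beta^*(J^{-1}-\operatorname{diag}\gamma)^{-1}\beta$. With $d_j=\cosh((2-p_j)w)$,
\[
J^{-1}-\operatorname{diag}\gamma=\frac1{\sinh(w)\sinh(2w)}\begin{pmatrix}d_1/c_1&-1\\-1&d_2/c_2\end{pmatrix}.
\]
Since $d_1d_2-c_1c_2=-\sinh(2w)\sinh(rw)$, the inverse of this matrix is
\[
-\frac{\sinh w}{\sinh(rw)}\begin{pmatrix}c_1d_2&c_1c_2\\c_1c_2&c_2d_1\end{pmatrix}.
\]
This again gives \eqref{eq:k2}. Finally, $\mu_\cc$ is symmetric because $k_\cc$ is even.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
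Consider a net of finite mixtures $\sum_\cc\pi(\cc)D_\cc$ whose orders tend uniformly to $\alpha$. Suppose that it converges pointwise to $D$ and that $\sum_\cc\pi(\cc)\mu_\cc\to\mu$. Fix $\rho$. By Theorem~\ref{thm:hessian} and Montel's theorem, the holomorphic extensions of the mixtures form a relatively compact family. A limit point is determined by its values at Hermitian $X$, so the extensions converge locally uniformly. Hence $D(\rho\|\rho+X)$ is analytic and the Taylor coefficients converge. By Lemma~\ref{lem:spectral},
\begin{equation}
D(\rho\|\rho+X)=\frac\alpha2\sum_{k,\ell}\zeta_\mu(\lambda_k,\lambda_\ell)|X_{k\ell}|^2+O(\|X\|^3).
\end{equation}
Setting $X=\rho(\theta+\varepsilon)-\rho(\theta)$ shows that $I_D=I_\mu$.

Given $D\in\mathcal D_\alpha$, Fact~\ref{fact:roy} provides a net of mixtures converging to $D$. Along a subnet the measures converge, and their limit lies in $\mathcal M_\alpha$.

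Conversely, given $\mu\in\mathcal M_\alpha$, choose mixtures whose measures converge to $\mu$ and whose orders tend to $\alpha$. Every element of any $\mathcal D_\beta$ lies between zero and the max-relative entropy (see \cite[Eq.~(33)]{Rub26}). By Tychonoff's theorem, a subnet of the mixtures converges pointwise. The limit is additive, obeys data processing, and has the classical values of order $\alpha$. It therefore belongs to $\mathcal D_\alpha$.
\end{proof}

This proof and the last sentence of Fact~\ref{fact:roy} show that configurations of lower type already generate $\mathcal M_1$.

\begin{rem}\label{rem:special}
Take $E_1=\emptyset$ and $E_2=F_2$. By \eqref{eq:pure},
\begin{equation}\label{eq:special}
k_\cc(w)=\frac{\sinh(qw)\sinh((r-q)w)}{\sinh(w)\sinh(rw)},
\end{equation}
so $\kappa_\cc=\kappa_{\alpha,z}$ with $z=1/|r|$. Taking instead $F_1=\T$ and $F_2=\emptyset$ gives $\kappa_\cc=\cosh w$, which is the RLD matrix. This recovers the $\alpha$-$z$ and geometric formulas of \cite{Wil25} in the ranges where those divergences obey data processing.
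\end{rem}

\section{Analytic constraints imposed by additivity}\label{sec:strip}

For a general $\mu$, the function $\kappa_\mu$ is holomorphic in $|\Im w|<\pi/2$ and can be singular along the whole boundary. This section shows how much more is true when $\mu\in\mathcal M_\alpha$.

\subsection{Orders different from one}

\begin{thm}\label{thm:strip}
Let $\alpha\ne1$ and $\mu\in\mathcal M_\alpha$. Then $\kappa_\mu$ extends holomorphically to
\begin{equation}
\Omega_\alpha\coloneqq\{w:|\Im w|<\pi\}\setminus\{iv:v\in\mathbb R,\ |v|\ge\tfrac\pi2\max\{1,\alpha\}\}.
\end{equation}
Consequently, $\mu$ has a real-analytic density on $(0,1)\setminus\{\frac12\}$. If $\alpha>1$, it has one on all of $(0,1)$.
\end{thm}

\begin{proof}
By Vitali's theorem, it suffices to bound $\kappa_\cc$ on each compact subset of $\Omega_\alpha$, uniformly for $\alpha(\cc)$ close to $\alpha$.

Fix a circle $j$ and $v_0<\pi$. Write $\tau=\tau_{F_j}$ and $f_w=1_{E_j}e^{iw\tau}$. For $|v|\le v_0$, equation \eqref{eq:sw} gives
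\begin{equation}\label{eq:moment}
\int_{E_j}\cosh(v\tau)\le q_j+\frac{\sin(p_jv)}{\sin v}-p_j\le q_j+Cp_j(1-p_j)\le C'|r|.
\end{equation}
The second inequality holds because $\sin(p_jv)/\sin v-p_j$ vanishes at $p_j=0,1$ and has bounded second derivative in $p_j$. The third holds because $q=|1-\alpha(\cc)|\,|r|$ and $p_j(1-p_j)\le|r|$. So $m_j(w)$ is holomorphic and $O(|r|)$ for $|\Im w|\le v_0$. Its complex conjugate on the real axis continues as $m_j(-w)$.

For real $w$, $\|P_\pm f_w\|_2^2=\int f_{-w}P_\pm f_w$. Temporarily replace $E_j$ by $E_j\cap\{|\tau|\le N\}$, so that the right side is entire. Let $v=\Im w$. The function $v\tau$ is conjugate to $v(1_{F_j}-\frac12)$, whose supremum norm is at most $v_0/2<\pi/2$. The Helson--Szeg\H o theorem gives
\begin{equation}
\Big|\int f_{-w}P_\pm f_w\Big|\le\|e^{-v\tau/2}f_{-w}\|_2\,\|e^{v\tau/2}P_\pm f_w\|_2\le C\Big(\int_{E_j}e^{v\tau}\int_{E_j}e^{-v\tau}\Big)^{1/2}.
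\end{equation}
This is $O(|r|)$ by \eqref{eq:moment}. Letting $N\to\infty$ and using Vitali's theorem, we find that $S_j$ continues to $|\Im w|<v_0$ and is locally uniformly $O(|r|)$.

It remains to treat the denominator in \eqref{eq:k}. We always have $|r|\le2$. For the upper type, $(\alpha(\cc)-1)|r|=q\le2-|r|$, so $|r|\le2/\alpha(\cc)$. Hence $|\sinh(rw)|\ge c|rw|$ on a given compact subset of $\Omega_\alpha$ when $\alpha(\cc)$ is close to $\alpha$. The numerator in \eqref{eq:k} is $O(r^2|w|)$ there. Thus $k_\cc=O(|r|)$, and
\[
\kappa_\cc=\frac{k_\cc}{\alpha(\cc)\,|1-\alpha(\cc)|\,|r|}=O(1).
\]

Finally, the map $w\mapsto\lambda$ in \eqref{eq:cauchy} sends $0<\Im w<\pi/2$ onto the upper half-plane, and it sends $u+i\pi/2$ to $1/(1+e^{2u})$. So the Cauchy transform of $\mu$ continues across $(0,1)\setminus\{\frac12\}$, and also across $\frac12$ when $\alpha>1$. Stieltjes inversion gives the statement about densities.
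\end{proof}

In the other direction, every sufficiently decaying function on a slightly wider strip is a multiple of a difference of two functions that occur.

\begin{thm}\label{thm:converse}
Let $\alpha\ne1$ and $\epsilon\in(0,\pi)$. Let $g$ be even, holomorphic, and $O(e^{-|\Re w|})$ on $|\Im w|<\pi+\epsilon$. Suppose that $g$ is real on $\mathbb R$ and $g(0)=0$. Then there are $\mu_\pm\in\mathcal M_\alpha$ and $\lambda>0$ such that $\kappa_{\mu_+}-\kappa_{\mu_-}=\lambda g$.
\end{thm}

\begin{proof}
Fix $F_1$, $F_2$, and the type. Let $\phi_j\colon F_j\to[0,1]$ be measurable with $q\coloneqq\sum_j\int\phi_j=(1-\alpha)r$. Let $k[\phi]$ be the quadratic form obtained from \eqref{eq:k}, or equivalently \eqref{eq:k2}, on replacing $1_{E_j}$ by $\phi_j$. I claim that
\begin{equation}\label{eq:relaxed}
\frac1{\alpha q}\Big(k[\phi](w)+\cosh(w)\sum_j\int\phi_j(1-\phi_j)\Big)
\end{equation}
equals $\kappa_\mu$ for some $\mu\in\mathcal M_\alpha$.

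Choose finite unions of arcs $E_j^{(n)}\subseteq F_j$ whose indicators converge weakly to $\phi_j$. The functions $d_n=1_{E_j^{(n)}}-\phi_j$ are real, bounded by one, and weakly null, and $\|d_n\|_2^2\to\int\phi_j(1-\phi_j)$. Their contributions to the means and to the cross terms of \eqref{eq:k} tend to zero. If $\chi$ is continuous and unimodular, the commutator $[P_\pm,\chi]$ is compact. Since $d_n$ is real, it follows that
\[
\lim_n\|P_\pm(\chi d_n)\|_2^2=\lim_n\|P_\pm d_n\|_2^2=\frac12\int\phi_j(1-\phi_j).
\]
Approximation in $L^2$ extends this to $\chi=e^{iw\tau_{F_j}}$, because $|d_n|\le1$. This proves the claim.

Now take $\phi_1=a_1\pm\psi$ and $\phi_2=a_2$, where $a_1\in(0,1)$ and $a_2$ are constants and $\psi$ is real, uniformly small, and of mean zero. The last term of \eqref{eq:relaxed} is the same for both signs. By \eqref{eq:k2}, \eqref{eq:sw}, and Lemma~\ref{lem:resolvent}, the two values of $k[\phi]$ differ by
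\begin{equation}\label{eq:linear}
4\ell(w)\Re\int_{F_1}\psi e^{iw\tau_{F_1}},\qquad\ell(w)\coloneqq\frac{a_1\sinh((r-p_1)w)-a_2\sinh(p_2w)}{\sinh(rw)}.
\end{equation}
Choose the parameters as follows.
\begin{itemize}
\item If $\alpha<1$, take $p_1=p_2=\frac12$ and distinct $a_1,a_2\in(0,1)$ with average $1-\alpha$. Then $\ell(w)=(a_1-a_2)/(2\cosh(w/2))$.
\item If $\alpha>1$, take $p_1=1-\frac1{2\alpha}$, $p_2=1$, $a_1=\frac{\alpha-1}{2\alpha-1}$, and $a_2=0$. Then $\ell(w)=a_1\sinh(w)/\sinh(w/(2\alpha))$.
\end{itemize}
In both cases, $g/\ell$ decays exponentially and is holomorphic on the strip, except for at most simple poles at $\pm i\pi$. Shifting the contour in the Fourier inversion formula gives $g(w)/\ell(w)=\int b(t)e^{iwt}dt$, where $b$ is real, even, of mean zero, and $O(e^{-\pi|t|})$. By \eqref{eq:density}, $b/n_{F_1}$ is bounded. Let $\psi$ be a small positive multiple of $(b/n_{F_1})\circ\tau_{F_1}$. Then \eqref{eq:linear} is a positive multiple of $g$.
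\end{proof}

\begin{rem}
For any $w_0$ with $\Im w_0>\pi$, the theorem applies to
\[
g(w)=\frac{w^2e^{-w^2}}{(w^2-w_0^2)(w^2-\overline{w_0}^2)}.
\]
So the strip in Theorem~\ref{thm:strip} cannot be enlarged across any point of its two boundary lines. Mixtures of the functions in Remark~\ref{rem:special} of order $\alpha$, and their limits, are holomorphic off the imaginary axis. Hence, at every order $\alpha\ne1$, there are information matrices that are not mixtures of the $\alpha$-$z$ and RLD ones.
\end{rem}

\subsection{Order one}

The bound in the proof of Theorem~\ref{thm:strip} degenerates as $\alpha\to1$. A weak-type estimate takes its place.

\begin{thm}\label{thm:one}
There is an absolute constant $C$ such that every $\mu\in\mathcal M_1$ is absolutely continuous on $(0,1)$, with density at most $C/(s(1-s))$.
\end{thm}

\begin{proof}
For lower configurations with order tending to one, $q/p\to0$. The second term of \eqref{eq:k2} is then $O(q^2/p)=o(q)$ for each fixed $w$. So $\mu$ is a limit of mixtures of measures $\nu$ of the following kind: for sets $E\subseteq F$ in a single circle with $|E|\to0$, the measure $\nu$ is the spectral measure of $1_F\mathsf T1_F$ on $L^2(F)$ in the vector $1_E/|E|^{1/2}$.

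Fix $s\in(0,1)$ and $0<\eta\le1$. Let $u$ be the spectral projection of $1_E$ for the interval $J=(s-\eta,s+\eta)$. Then
\begin{equation}\label{eq:unorm}
|E|\,\nu(J)=\|u\|_2^2=\langle1_E,u\rangle\le\int_E|u|.
\end{equation}
Put $U=\mathsf Tu$ and $V=u-U$. The function $g=U\overline V$ belongs to $H^1$, and $g(0)=\frac14|\int u|^2\le\frac14\|u\|_2^2$. Off $F$, $g=-|U|^2$ is real. On $F$, we have $U=su+R$ and $V=(1-s)u-R$ with $\|R\|_2\le\eta\|u\|_2$. Hence
\[
g=s(1-s)|u|^2+g_1\quad\text{on }F,\qquad\|g_1\|_1\le2\eta\|u\|_2^2.
\]
In particular, $\|\Im g\|_1\le2\eta\|u\|_2^2$.

The function $\Re g-g(0)$ is conjugate to $-\Im g$. By the inequalities of Kolmogorov and Markov, $\Theta\coloneqq|\Re g-g(0)|+1_F|g_1|$ satisfies $|\{\Theta>\lambda\}|\le C\eta\|u\|_2^2/\lambda$. Integrating this bound gives $\int_E\Theta^{1/2}\le2(C\eta|E|)^{1/2}\|u\|_2$. Since $s(1-s)|u|^2\le g(0)+\Theta$ on $F$, equation \eqref{eq:unorm} yields
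\[
\sqrt{s(1-s)}\,\|u\|_2\le\tfrac12|E|+2(C\eta|E|)^{1/2}.
\]
Therefore $s(1-s)\nu(J)\le\frac12|E|+8C\eta$. As $J$ is open, the limit satisfies $s(1-s)\mu(J)\le8C\eta$, which proves the theorem.
\end{proof}

\begin{cor}\label{cor:extreme}
Among the extreme points of Petz's family, only the SLD and RLD matrices come from a quantum R\'enyi relative entropy. Furthermore, $\frac23I_{\mathrm{SLD}}+\frac13I_{\mathrm{RLD}}$ lies between the Kubo--Mori and RLD matrices, but it does not equal $I_D$ for any $D\in\mathcal D_1$.
\end{cor}

\begin{proof}
The extreme measures are $\frac12(\delta_s+\delta_{1-s})$ for $s\in[0,\frac12]$. Theorems~\ref{thm:strip} and~\ref{thm:one} exclude atoms outside $\{0,\frac12,1\}$, and the two remaining cases occur by Remark~\ref{rem:special}.

The second matrix has the measure $\frac16\delta_0+\frac23\delta_{1/2}+\frac16\delta_1$ of Simpson's rule. The function $s\mapsto1/(sx+(1-s)y)$ has nonnegative second and fourth derivatives. Its Simpson average thus lies between its integral and the average of its endpoint values. The atom at $\frac12$ contradicts Theorem~\ref{thm:one}.
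\end{proof}

\section{A uniqueness theorem for $\alpha$-$z$ information matrices}\label{sec:az}

The sets $\mathcal M_\alpha$ are large, but a weak growth condition reduces them to mixtures over a single parameter.

\begin{thm}\label{thm:az}
Let $D\in\mathcal D_\alpha$ and $I_D=I_\mu$. Exactly one of the following holds.
\begin{enumerate}
\item[(i)] There is $\gamma>0$ such that $\zeta_\mu(1,y)\ge y^{-\gamma}$ for all sufficiently small $y>0$.
\item[(ii)] We have $\alpha\le1$, and there is a probability measure $\pi$ on $[\max\{\alpha,1-\alpha\},\infty]$ such that
\begin{equation}\label{eq:mixture}
I_D=\int I_{\alpha,z}\,d\pi(z).
\end{equation}
\end{enumerate}
Every mixture in (ii) occurs. For $\alpha<1$, the measure $\pi$ is unique. For $\alpha=1$, (ii) says that $I_D$ is the Kubo--Mori information matrix.
\end{thm}

The idea is that slow growth lets analytic functions approximate $1_{E_j}$ very closely on $F_j$. This is possible only if no point of the disk sees much of both $E_j$ and $F_j\setminus E_j$, and then the two sets decouple. The next two lemmas make this precise.

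\subsection{Separation in harmonic measure}

\begin{lem}\label{lem:sep}
Let $E\subseteq F\subseteq\T$, and let $a$ and $b$ be the Poisson integrals of $1_E$ and $1_{F\setminus E}$. Let $\delta,u>0$ satisfy $\delta u\ge\ln4$, and put $R=P_-(1_Ee^{uh_F})$. Then
\begin{equation}\label{eq:sep}
\min\{a,b\}\le\delta+v
\end{equation}
throughout the disk, where $v$ is the Poisson integral of $16u^{-1}e^{-2\delta u}|R|^2$.
\end{lem}

\begin{proof}
The function $U=1_E-e^{-uh_F}R$ belongs to $H^2$. On the circle,
\[
\ln|U|\le\ln(1+|R|)-u1_{F\setminus E},\qquad\ln|1-U|\le\ln(1+|R|)-u1_E.
\]
In the disk, $\ln|U|$ and $\ln|1-U|$ are bounded above by the Poisson integrals of their boundary values. At each point, at least one of them is $\ge-\ln2$. So $u\min\{a,b\}$ is at most the Poisson integral of $\ln2+\ln(1+|R|)$. With $K=e^{\delta u}/4\ge1$, we have $\ln2+\ln(1+|R|)\le\ln(4K)+|R|^2/K^2$. This gives \eqref{eq:sep}.
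\end{proof}

\begin{lem}\label{lem:limit}
Let $\cc_n$ be lower configurations with $\alpha(\cc_n)\to\alpha\in(0,1]$. Suppose that $u_n\to\infty$ and $e^{u_n}\kappa_{\cc_n}(u_n)\le e^{o(u_n)}$. Then every limit point of $\kappa_{\cc_n}$ equals $\kappa_{\alpha,z}$ for some $z\in[\max\{\alpha,1-\alpha\},\infty]$.
\end{lem}

\begin{proof}
I suppress $n$ and pass to a subsequence along which all $p_j$ and $q_j$ converge. Fix a circle $j$, and write $E=E_j$, $F=F_j$, and $h=h_F$.

\emph{Step 1: the error in Lemma~\ref{lem:sep} is small.} Let $\xi$ attain the minimum in \eqref{eq:min} at $w=u$, and put $\Lambda=e^uk_\cc(u)\le qe^{o(u)}$. Since $B_j\le e^u$, we have $\|1_E-\xi1_F\|_2^2\le\Lambda$. Hence $|\xi|\sqrt{p_j}\le\sqrt q+\sqrt\Lambda$. By \eqref{eq:Gamma},
\[
\|P_-((1_E-\xi1_F)e^{uh})\|_2^2\le\Lambda.
\]
By \eqref{eq:split}, together with $|e^{-uh}-1|\le u|h|$ and $\|h\|_2^2\le2p_j$, we also have $\|P_-(1_Fe^{uh})\|_2\le2u\sqrt{p_j}$ for $u\ge1$. Combining these bounds gives $\|R\|_2^2\le qe^{o(u)}$. We can therefore let $\delta\to0$ so slowly that \eqref{eq:sep} holds with
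\begin{equation}\label{eq:v}
v(0)\le\delta q.
\end{equation}
Assume that $\delta\le\frac14$. If $\alpha=1$, then $q\to0$, and we also arrange that $\sqrt\delta>q$.

\emph{Step 2: a stopping time.} Let $Z$ be planar Brownian motion started at zero and stopped on the circle, so that $Z_\infty$ is uniformly distributed. Poisson integrals evaluated along $Z$ are uniformly integrable martingales \cite{Dur84}. Let $T$ be the first time at which $a(Z)\ge\sqrt\delta$ or $Z$ reaches the circle. Let $\mathcal A$ be the event that $Z_T$ lies in the open disk. Since $\E\,a(Z_T)=q_j$, the probability of $\mathcal A$ is at most $q/\sqrt\delta$.

On $\mathcal A$, we have $b\le\delta+2v/\sqrt\delta$ at $Z_T$. If $b\le a$, this follows directly from \eqref{eq:sep}. Otherwise, \eqref{eq:sep} gives $v\ge\sqrt\delta-\delta\ge\sqrt\delta/2$, and the right side exceeds one.

Put $\tau'=\tau_{F\setminus E}$. With respect to harmonic measure at any point, the real and imaginary parts of $h_{F\setminus E}$ have the same variance, namely $b(1-b)$. By \eqref{eq:v},
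\begin{equation}\label{eq:after}
\E|\tau'(Z_\infty)-\tau'(Z_T)|^2\le\E[b(Z_T);\mathcal A]\le3\sqrt\delta\,q.
\end{equation}
Also,
\begin{equation}\label{eq:before}
\E[1_E(Z_\infty)\tau'(Z_T)^2]=\E[a(Z_T)\tau'(Z_T)^2]\le\sqrt\delta\,\|\tau'\|_2^2\le\sqrt\delta\,p.
\end{equation}
Indeed, either $T=0$ and $\tau'(Z_T)=0$, or $a(Z_T)\le\sqrt\delta$ almost surely.

Now fix a real $w\ne0$. Put $f^0=1_Ee^{iw\tau_E}$, so that $f_j=e^{iw\tau'}f^0$. The values of $m_j$ and $S_j$ computed from $f^0$ are those in \eqref{eq:pure}.

\emph{Step 3: the case $\alpha<1$.} Here $p=O(q)$. By \eqref{eq:after} and \eqref{eq:before}, $\|f_j-f^0\|_2^2\le w^2\int_E\tau'^2=o(q)$. Both functions are supported on $E$, so the formulas in \eqref{eq:pure} hold up to errors $o(q)$. Substituting them into \eqref{eq:k} changes $k_\cc(w)$ by $o(q)$.

If $p\to0$, this gives
\[
k_\cc(w)=\Big(q-\frac{q^2}p\Big)\frac w{\sinh w}+o(q),
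\]
and so $\kappa_\cc\to\kappa_{\alpha,\infty}$. Suppose instead that $p\to1/z>0$. Evaluating \eqref{eq:sep} at the origin shows that $\min\{q_j,p_j-q_j\}\to0$ on each circle. Since $q/p\to1-\alpha\in(0,1)$, we can label the circles so that
\[
q_1\to0,\qquad p_1\to\alpha/z,\qquad p_2,q_2\to(1-\alpha)/z.
\]
The bounds $p_j\le1$ give $z\ge\max\{\alpha,1-\alpha\}$, and \eqref{eq:special} gives $\kappa_\cc\to\kappa_{\alpha,z}$.

\emph{Step 4: the case $\alpha=1$.} Now the last term of \eqref{eq:k} is $O(q^2/p)=o(q)$, so only $S_j$ matters. For $g\in L^2$, write $g_\pm=P_\pm g$ and $\Delta g=g(Z_\infty)-g(Z_T)$. The product $g_+\overline{g_-}$ belongs to $H^1$ and vanishes at the origin. Hence $g_+(Z_T)$, $g_-(Z_T)$, and the constants are mutually orthogonal. For $g=f_j$ or $g=f^0$, we have $|g|\le a$ in the disk, and so
\begin{equation}\label{eq:early}
\E|g_\pm(Z_T)|^2\le\E\,a(Z_T)^2\le\sqrt\delta\,q.
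\end{equation}

Likewise, $\Delta g_+$, $\Delta g_-$, and the constants are orthogonal conditionally on $Z_T$. Apply this to $g=f_j-\Psi f^0$, where $\Psi=e^{iw\tau'(Z_T)}$ is constant given $Z_T$. By \eqref{eq:after},
\[
\E|\Delta(f_j)_\pm-\Psi\Delta f^0_\pm|^2\le\E|f_j(Z_\infty)-\Psi f^0(Z_\infty)|^2\le3w^2\sqrt\delta\,q.
\]
Together with \eqref{eq:early}, this gives $\|P_\pm f_j\|_2=\|P_\pm f^0\|_2+o(\sqrt q)$. By \eqref{eq:pure}, $S_j=q_jw/\sinh w+o(q)$. Thus $\kappa_\cc(w)\to w/\sinh w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:az}}

For $\alpha>1$, the sandwiched R\'enyi relative entropy is the regularized measured one \cite{MO15}, so it is a lower bound for every $D\in\mathcal D_\alpha$. Comparing Hessians in an off-diagonal qubit direction gives
\[
\zeta_\mu(1,y)\ge\frac{y^{(1-\alpha)/\alpha}-1}{(\alpha-1)(1-y^{1/\alpha})},
\]
and (i) holds.

Let $\alpha\le1$, and suppose that (i) fails. Since $\zeta_\mu(1,e^{-2u})=e^u\kappa_\mu(u)$, there are $u_n\to\infty$ with $e^{u_n}\kappa_\mu(u_n)\le e^{o(u_n)}$. Choose finite mixtures $\pi_n$ of lower configurations, with orders tending to $\alpha$, such that
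\[
\sum_\cc\pi_n(\cc)\mu_\cc\to\mu,\qquad\sum_\cc\pi_n(\cc)\kappa_\cc(u_n)\le2\kappa_\mu(u_n).
\]
By Markov's inequality, the configurations with $\kappa_\cc(u_n)\le u_n\kappa_\mu(u_n)$ have total weight at least $1-2/u_n$. For these configurations, the distance from $\kappa_\cc$ to the compact set $\{\kappa_{\alpha,z}:\max\{\alpha,1-\alpha\}\le z\le\infty\}$ tends to zero uniformly. Otherwise a subsequence would contradict Lemma~\ref{lem:limit}. So $\kappa_\mu$ lies in the closed convex hull of that set, which is (ii).

For $\alpha<1$, equation \eqref{eq:mixture} reads
\begin{equation}\label{eq:moments}
\frac{\sinh w}w\kappa_\mu(w)=\int\chi_\alpha(w/z)\,d\pi(z),\qquad\chi_\alpha(w)\coloneqq\frac{\sinh(\alpha w)\sinh((1-\alpha)w)}{\alpha(1-\alpha)w\sinh w}.
\end{equation}
By \cite[Section~8.2]{Wil25}, $\chi_\alpha$ is the characteristic function of an even probability density. In particular, $\chi_\alpha\le1$. So in case (ii), for every $\alpha\le1$, we have $\zeta_\mu(1,y)\le\ln(1/y)/(1-y)$, which excludes (i).

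For the same reason, every even Taylor coefficient of $\chi_\alpha$ is nonzero. Hence \eqref{eq:moments} determines all moments of the bounded variable $z^{-2}$, and therefore determines $\pi$. Finally, every mixture occurs by Remark~\ref{rem:special}, because $\mathcal M_\alpha$ is closed and convex. \qed

\begin{rem}
An information matrix defines a metric adjusted skew information \cite{Han08} when $\zeta_\mu(1,0^+)<\infty$. For $\alpha<1$, the corresponding limit for $I_{\alpha,z}$ is $z/(\alpha(1-\alpha))$. By monotone convergence, the skew informations that come from R\'enyi relative entropies are exactly those given by \eqref{eq:mixture} with $\alpha<1$ and $\int z\,d\pi(z)<\infty$.
\end{rem}

\section{Information matrices of parameterized thermal states}\label{sec:thermal}

Let $H(\theta)=\sum_j\theta_jH_j$ with each $H_j$ Hermitian, and let $\rho(\theta)=e^{-H(\theta)}/\Tr[e^{-H(\theta)}]$. The estimation algorithms of \cite{PW24,Wil25} are based on formulas of the form
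\begin{equation}\label{eq:thermal}
[I_D(\theta)]_{i,j}=\frac12\int d\nu(t)\,\big\langle\{e^{-itH(\theta)}H_ie^{itH(\theta)},H_j\}\big\rangle_{\rho(\theta)}-\langle H_i\rangle_{\rho(\theta)}\langle H_j\rangle_{\rho(\theta)},
\end{equation}
where $\nu$ does not depend on the Hamiltonian. Theorem~\ref{thm:az} shows that, up to mixing, Wilde's list of such formulas is complete.

\begin{cor}\label{cor:thermal}
Let $D\in\mathcal D_\alpha$. There is a finite signed measure $\nu$ such that \eqref{eq:thermal} holds for all thermal families if and only if $\alpha\le1$ and $I_D$ is a mixture as in \eqref{eq:mixture}. In that case, $\nu$ can be chosen to be a probability measure.
\end{cor}

\begin{proof}
Each $I_{\alpha,z}$ with $\alpha<1$ satisfies \eqref{eq:thermal} with a probability density \cite[Theorem~32]{Wil25}, and so does the Kubo--Mori matrix \cite[Theorem~2]{PW24}. Averaging over $\pi$ proves sufficiency.

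For necessity, take $H(\theta)=\theta_1\sigma_Z+\theta_2\sigma_X$ at $\theta=(w,0)$. The eigenvalues $x,y$ of the state satisfy $x+y=1$ and $x/y=e^{2w}$. The $(2,2)$ entry of \eqref{eq:thermal} reads
\[
2\zeta_\mu(x,y)\Big(\frac{x-y}{2w}\Big)^2=\int\cos(2wt)\,d\nu(t).
\]
The right side is bounded, so $\zeta_\mu(1,e^{-2w})=O(w^2)$ as $w\to\infty$. This excludes alternative (i) of Theorem~\ref{thm:az}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Theorem~\ref{thm:main} identifies, at every order, the quantum Fisher information matrices that come from R\'enyi relative entropies. Theorems~\ref{thm:strip} and~\ref{thm:one} show that additivity forces regularity that data processing alone does not, and Theorem~\ref{thm:converse} shows that the width of the strip is optimal. Theorem~\ref{thm:az} characterizes the mixtures of $\alpha$-$z$ information matrices by additivity, data processing, and slow growth at the boundary.

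Two questions remain open. First, Theorem~\ref{thm:main} describes $\mathcal M_\alpha$ by generators. It would be useful to have a description by inequalities, or an algorithm that tests membership, in the regime of power-law growth. Second, I have not determined the optimal regularity at order one. In particular, I do not know whether the density in Theorem~\ref{thm:one} must be continuous.

\end{document}
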